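# Feedback linearization through singularities for general nonlinear systems: tracking accuracy versus input rate

Claude

*Autonomous unpublished manuscript*

**Abstract**: The tracking theorem of Zhang, Liao, Chen and He for nonaffine systems needs a nonsingular solution of the implicit control equation and an initial input close to it. Both conditions are removed here. If the operating set is compact and the demanded output derivative is interior to the convex hull of the attainable ones, an explicit controller tracks asymptotically. Its input rate bound must start large enough and tend to infinity, however slowly. The best worst-case accuracy under a fixed rate bound $L$ is then classified for square, analytic, fully linearizable plants, on regions in which any two points are joined by a reference. For relative degree $\alpha$, large $L$ and sufficiently large classes of references with Lipschitz $\alpha$-th derivative, only three cases occur. The error is zero, or it lies between constant multiples of $L^{-2\alpha-2}$ and $L^{-\alpha-1}$, or it has exact order $L^{-\alpha}$. Each case is characterized by the solution set of the control equation, and the exponents are sharp. For an aircraft model with nonnegative normal load and free roll, the optimal error near zero load has order $L^{-3}$.

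## 1 Introduction

Feedback linearization of a nonaffine plant leads to an implicit equation $v(x,u)=z$, where $v$ collects the highest output derivatives and $z$ is their desired value. A common approach is to let the input follow a differential equation that solves it on line. Examples are approximate dynamic inversion [2] and, for a related equation, the Newton–Raphson flow [3]. Zhang, Liao, Chen and He [1, Theorem 1] obtain asymptotic tracking in this way. They assume that a solution exists with $\partial v/\partial u$ nonsingular, and that the initial input is close to it.

Singularities are a known obstacle to asymptotic tracking [4], and approximate linearization is the classical response [5]. Borisevich [6] treats isolated transversal singularities of control-affine systems, with a bounded error excursion at each crossing. For a pivoted unidirectional actuator, Willebeek-LeMair and Woolsey [7] show that exact tracking of all references is impossible and that practical tracking is possible. Franchi and Mizzoni [8] bound the wrench error that a rate limit forces at a propeller reversal. These recent results concern particular kinds of singularity. This paper allows arbitrary ones, and asks how the attainable accuracy depends on a bound $|\dot u|\le L$.

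Theorem 1 replaces the two assumptions of [1] by a convex hull condition on a compact operating set, and Corollary 1 gives a global version. The ingredients are classical. Convexification goes back to relaxed controls [9] and simplex sliding modes [10]. A periodic function of the error and of time was used by Drakunov [11] and by Scheinker and Krstić [12]. Accuracy of order $\alpha$ in a time scale is familiar from higher-order sliding modes [13]. A recent dither design [14] gives practical tracking for scalar affine plants of relative degree one with nonvanishing gain.

The main results are Theorems 2 and 3. They concern square, analytic, fully linearizable plants, and they cover all causal controllers. For a common relative degree $\alpha$, large $L$ and sufficiently large reference classes on a region connected by references, they give the following table.

| Solutions of $v(x,u)=z$ along references | Best worst-case steady error |
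|---|---|
| can be followed through nonsingular points | $0$ |
| can be followed only through connected solution sets | between $cL^{-2\alpha-2}$ and $CL^{-\alpha-1}$ |
| cannot be followed | between $cL^{-\alpha}$ and $CL^{-\alpha}$ |

There are thus two gaps. An error $o(L^{-\alpha})$ on all classes can always be improved to $O(L^{-\alpha-1})$, and an error $o(L^{-2\alpha-2})$ can be improved to zero. In particular, a uniform form of the nonsingularity assumption of [1] is necessary and sufficient for asymptotic tracking at a bounded rate. To my knowledge this classification is new.

Section 2 contains the general theory. Section 3 applies it to the aircraft model of [1] at zero normal load, where the controller of [1] is undefined. Section 4 shows that the exponents are sharp.

## 2 Feedback linearization control through singularities

### 2.1 Controller design

Consider the smooth system

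$$\dot x=f(x,u),\qquad y=g(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^m,\ u\in U. \tag{1}$$

The input set $U$ is a product of $m$ factors, each a compact interval or a circle $\mathbb R/2\pi\mathbb Z$. As in [1], $y_i^{(j)}$ is a function of $x$ for $j<\alpha_i$, and $y_i^{(\alpha_i)}=v_i(x,u)$. Write

$$Jy=(y_i^{(j)})_{i\le m,\ 0\le j<\alpha_i},\qquad y^{(\alpha)}=(y_i^{(\alpha_i)})_{i\le m}.$$

Let $y_r$ be the reference and $r=y_r^{(\alpha)}$. The *ideal output* $y^*$ is the one that exact linearization would produce:

$$y^{*(\alpha)}=z^*:=r+KJ(y^*-y_r),\qquad Jy^*(0)=Jy(0). \tag{2}$$

The gain $K$ makes the matrix $A_c$ of the error dynamics Hurwitz, so $J(y^*-y_r)$ decays exponentially. It remains to control $e=y-y^*$, which satisfies $Je(0)=0$. The control equation is

$$h(p,u):=v(x,u)-z=0,\qquad p=(x,z). \tag{3}$$

Inputs must be locally Lipschitz and obey

$$|\dot u(t)|\le L(t),\qquad\text{where }L\in C^1,\quad 0\le\dot L\le\lambda L, \tag{4}$$

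for a fixed $\lambda\ge0$. A constant $L$ is allowed.

Let $\Gamma:\mathbb R\to U$ be a 1-periodic Lipschitz curve with $\Gamma(0)=u(0)$. Let $\rho>0$, and let $\kappa(t)$ and $\omega(t)$ be constant multiples of $L(t)$. The controller is

$$s_i=\sum_{j=0}^{\alpha_i-1}\binom{\alpha_i-1}{j}\omega^{\alpha_i-1-j}e_i^{(j)},\qquad u=\Gamma\Big(\kappa|s|+\frac\rho4\int_0^t\kappa\,dt'\Big). \tag{5}$$

It evaluates neither $v$ nor a Jacobian.

### 2.2 Tracking performance analysis

**Assumption 1**: The signal $z^*$ is Lipschitz. There are a compact set $\Omega$ and $\rho_0>0$ such that, for every continuous input in $U$, we have $(x(t),z^*(t))\in\Omega$ as long as $|Je|\le\rho_0$ on $[0,t]$.

This holds, for example, when $Jy_r$ and $r$ are bounded, $r$ is Lipschitz, and the internal dynamics are bounded-input bounded-state stable.

**Assumption 2**: For every $(x,z)\in\Omega$, the point $z$ is interior to the convex hull of $v(x,U)$.

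A nonsingular root of (3) in the interior of $U$ implies this condition at $(x,z)$, by the inverse function theorem. Assumption 2 also allows all roots to be singular, or no root to exist.

By compactness there is $\rho>0$ with $\min_{u\in U}\mathbf n^Th(p,u)\le-\rho$ for all $p\in\Omega$ and all unit vectors $\mathbf n$. Choose $\Gamma$ to pass through a net of $U$ so fine that

$$\min_\theta\ \mathbf n^Th(p,\Gamma(\theta))\le-3\rho/4\qquad(p\in\Omega,\ |\mathbf n|=1). \tag{6}$$

**Lemma 1**: There are $C_1,\omega_0$, depending only on $\lambda$ and the $\alpha_i$, with the following property. If $\omega(0)\ge\omega_0$ and $\omega|s|\le a$ on $[0,t_1]$, then on that interval

$$|e_i^{(j)}|\le C_1a\,\omega^{j-\alpha_i}\quad(j<\alpha_i),\qquad |\dot s-e^{(\alpha)}|\le C_1a.$$

**Proof**: Consider one channel and drop its index. The case $\alpha=1$ is immediate. Otherwise put $\xi_j=\omega^{\alpha-j}e^{(j)}$. Then

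$$\omega s=\sum_j\binom{\alpha-1}{j}\xi_j,\qquad \dot\xi_j=\omega\xi_{j+1}+(\alpha-j)\frac{\dot\omega}{\omega}\xi_j .$$

Eliminating $\xi_{\alpha-1}$ gives, for $\xi=(\xi_0,\dots,\xi_{\alpha-2})$,

$$\dot\xi=\omega(A\xi+b\,\omega s)+(\dot\omega/\omega)D\xi,\qquad \xi(0)=0.$$

Here $A,b,D$ are constant and all eigenvalues of $A$ equal $-1$. Let $A^TP+PA=-2I$. For large $\omega_0$, the derivative of $\xi^TP\xi$ is at most $\omega(-|\xi|^2+Ca|\xi|)$. Hence $|\xi_j|\le Ca$ for all $j<\alpha$. The second estimate follows from

$$\dot s-e^{(\alpha)}=\sum_{j\le\alpha-2}\binom{\alpha-1}{j}\big[\xi_{j+1}+(\alpha-1-j)\dot\omega\omega^{-2}\xi_j\big].\qquad\square$$

**Theorem 1**: Under Assumptions 1 and 2, and for any $u(0)\in U$, the parameters of (5) and constants $C,L_0$ can be chosen so that the following holds whenever $L(0)\ge L_0$. The closed-loop solution exists for all time, satisfies (4), and

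$$|e_i^{(j)}(t)|\le C\,L(t)^{j-\alpha_i}\qquad(t\ge0,\ 0\le j<\alpha_i). \tag{7}$$

Thus $J(y-y_r)\to0$ if $L(t)\to\infty$, and the convergence is exponential if $L$ grows exponentially. The parameters and constants depend on the reference only through $\Omega$, $\rho_0$ and the Lipschitz constant of $z^*$.

**Proof**: Let $\ell\ge1$ be a Lipschitz constant of $\Gamma$. Set

$$B=\rho+\max_{\Omega\times U}|h|,\quad N=\frac8\rho,\quad R=\frac{16B^2N}{\rho},\quad \kappa=\frac{L}{2B\ell},\quad \omega=\frac{\rho\,\kappa}{16C_1R}.$$

Put $W=\kappa s$, $\sigma=\int_0^t\kappa\,dt'$ and $\theta=|W|+\rho\sigma/4$, so that $u=\Gamma(\theta)$. The closed loop is locally Lipschitz in $x$.

Let $[0,t_1)$ be the maximal interval on which the solution exists, $|W|<R$ and $|Je|<\rho_0$. On it $p=(x,z^*)\in\Omega$, and Lemma 1 applies with $a=\rho/(16C_1)$. This gives (7), and $|Je|\le\rho_0/2$ for large $L_0$. It also gives

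$$\frac{dW}{d\sigma}=h(p,\Gamma(\theta))+d,\qquad |d|\le\frac{\rho}{16}+\frac{\lambda R}{\kappa}\le\frac\rho8 . \tag{8}$$

Hence $|dW/d\sigma|\le B$ and $|\dot u|\le2B\ell\kappa=L$.

Suppose that $t_1<\infty$. The state stays in a compact set, so the solution extends past $t_1$, and necessarily $|W(t_1)|=R$. Let $\sigma_1=\sigma(t_1)$ and $\mathbf n=W(t_1)/R$. Since $W(0)=0$, we have $\sigma_1\ge R/B>N$. On the window $[\sigma_1-N,\sigma_1]$, the vector $W$ is nonzero and

$$\big|W/|W|-\mathbf n\big|\le 2BN/R=\rho/(8B).$$

The window lasts at most $N/\kappa(0)$ in the original time. For large $L_0$, therefore, $|h(p(t),w)-h(p(t_1),w)|\le\rho/8$ on it, for all $w\in U$.

Choose $\theta^*$ attaining the minimum in (6) for $p(t_1)$ and $\mathbf n$. At any instant of the window at which $\theta\in\theta^*+\mathbb Z$,

$$\frac{d\theta}{d\sigma}=\frac{W^T}{|W|}\frac{dW}{d\sigma}+\frac\rho4\le-\frac{3\rho}4+3\cdot\frac\rho8+\frac\rho4<0 .$$

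So $\theta$ crosses none of these levels upward, and it increases by at most 1 over the window. Then $|W|$ changes by at most $1-\rho N/4=-1$. It was therefore at least $R+1$ at the start of the window, a contradiction. Hence $t_1=\infty$. □

Boundedness can be dropped if no rate profile is prescribed.

**Corollary 1**: Let the input be unconstrained, and let the convex hull of $v(x,\mathbb R^m)$ be $\mathbb R^m$ for every $x$. Suppose that $x=(Jy,\zeta)$ globally, where $\dot\zeta=f_0(\zeta,Jy)$ has no finite escape time for continuous $Jy$. Then, for every initial state and input and every reference with locally Lipschitz $r$, the controller (5), retuned at integer times, makes $J(y-y_r)$ decay exponentially with a locally Lipschitz input.

**Proof**: At time $k$, restart (2) from the current state. By continuous dependence of $\zeta$ on $Jy$, Assumption 1 holds on $[k,k+1]$ with a set $\Omega$ that does not depend on $U$. By compactness, Assumption 2 holds for a large box $U$ containing $u(k)$. The proof of Theorem 1, with a large constant $L$, gives $|Je|\le\exp(-k)$ on this interval. There

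$$J(y-y_r)(t)=\exp(A_c(t-k))\,J(y-y_r)(k)+O(\exp(-k)),$$

and $A_c$ is Hurwitz. □

The tuning at time $k$ uses bounds on the reference over $[k,k+1]$.

### 2.3 Further discussion: one more order of accuracy

From now on the plant is fully linearizable, and we take $x=Jy$. The state must remain in a compact set $X$, and $v$ is real analytic near $X\times U$. The operating region is an open set $O\subset\operatorname{int}X\times\mathbb R^m$ such that $z\in\operatorname{conv}v(x,U)$ for all $(x,z)\in O$. Thus $O$ is bounded, and Assumption 2 holds on its compact subsets.

The *jet* of a signal $w$ is $(Jw,w^{(\alpha)})$. A *segment* is a curve in $O$, defined on a compact interval of positive length, which is the jet of a signal with Lipschitz $w^{(\alpha)}$. Any two jets at two distinct times are matched by a unique *Hermite polynomial*, whose $i$-th component has degree at most $2\alpha_i+1$.

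**Definition 1**: Equation (3) is *continuable* if there is a set $S\subset O\times U$ of solutions, with at least one over each $p\in O$, that has the following property. For every $(p,u)\in S$ and every segment $\pi:[0,T]\to O$ starting at $p$, some connected subset of

$$\{(t,w)\in[0,T]\times U:\ h(\pi(t),w)=0\}$$

contains $(0,u)$ and a point $(T,u')$ with $(\pi(T),u')\in S$.

This is a topological condition, with no restriction on rank. The connected set need not be the graph of a continuous input.

**Lemma 2** [15][16]: Put $U(p,\delta)=\{w\in U:|h(p,w)|\le\delta\}$. For every compact $Q\subset O$ there is $\Lambda$ such that, for $p\in Q$ and $0<\delta\le1$, any two points of a connected component of $U(p,\delta)$ are joined in that set by a path of length at most $\Lambda$.

The cited theorem of Teissier and Hardt states that such a uniform length bound holds for the connected components of the fibres of a compact subanalytic set under a coordinate projection. It is applied to $\{(p,\delta,w):|h(p,w)|\le\delta\le1\}$, with $p$ in a finite union of closed balls covering $Q$ and with each circle embedded in the plane.

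**Theorem 2**: Let (3) be continuable. Let $z^*$ be Lipschitz, let $p^*=(Jy^*,z^*)$ stay in a compact subset of $O$, and choose $u(0)$ with $(p^*(0),u(0))\in S$. There are $C,L_0$ such that, if $L(0)\ge L_0$, a sampled-data controller satisfying (4) achieves

$$|e_i^{(j)}(t)|\le C\,L(t)^{-(\alpha_i+1-j)/(1-\nu)}\qquad(t\ge0,\ 0\le j\le\alpha_i) \tag{9}$$

with $\nu=0$. If the length bound in Lemma 2 can be replaced by $\Lambda\delta^\nu$ with $0<\nu<1$, then (9) holds with this $\nu$. The constants depend on the reference only through the compact set and the Lipschitz constant.

**Proof**: *The controller.* Let $(\Phi,\Psi)$ describe the integrator chains of lengths $\alpha_i$, sampled with period one and zero-order hold. This pair is controllable. Choose $F$ that makes $\Phi+\Psi F$ nilpotent, and a norm in which $\|\Phi+\Psi F\|\le1/4$.

For a constant $N\ge1$ fixed below, put $t_0=0$, $t_{k+1}=t_k+T_k$ and

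$$T_k=\Big(\frac{\Lambda N^2}{L(t_k)}\Big)^{1/(1-\nu)},\qquad \xi_k=\big(T_k^{\,j-\alpha_i-1}e_i^{(j)}(t_k)\big)_{i,\ j<\alpha_i},$$

$$z_k=z^*(t_k)+T_kF\xi_k,\qquad p_k=(x(t_k),z_k).$$

Here $\Lambda$ belongs to a fixed compact neighbourhood $Q\subset O$ of the range of $p^*$. At time $t_k$ the controller selects $u_k$ such that

$$(p_k,u_k)\in S,\quad\text{and }u(t_k),\,u_k\text{ lie in one component of }U(p_k,NT_k). \tag{10}$$

It moves to $u_k$ within that component at speed $L(t_k)$, and then holds $u_k$. The move takes at most $\Lambda(NT_k)^\nu/L(t_k)\le T_k/N$.

We prove by induction that (10) can be met and that $\|\xi_k\|\le2C_2$, with $C_2$ defined in (12). For $k=0$, take $u_0=u(0)$ and note that $\xi_0=0$.

The constants in the induction do not depend on $k$ or $N$, and $L_0$ is chosen after $N$. Then $NT_k\le1$, and $1\le T_k/T_{k+1}\le\exp(\lambda T_k/(1-\nu))$ is as close to 1 as we wish. All jets constructed below lie within $CT_0$ of the range of $p^*$, hence in $Q$. Since $\dot x$ is bounded on $X\times U$, the state stays in $X$ between samples.

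*The error step.* The residual $|h(p_k,u(t))|$ is at most $NT_k$ for a time at most $T_k/N$, and it is zero afterwards. Also $|x(t)-x(t_k)|\le CT_k$. Hence

$$\int_{t_k}^{t_{k+1}}|y^{(\alpha)}-z_k|\,dt\le CT_k^2 . \tag{11}$$

So $e^{(\alpha)}=T_kF\xi_k+d$ with $\int|d|\,dt\le CT_k^2$. Rescaling time gives $\xi_{k+1}=D_k[(\Phi+\Psi F)\xi_k+O(1)]$. The matrix $D_k$ is diagonal, with powers of $T_k/T_{k+1}$ as entries, so $\|D_k\|\le2$. Therefore

$$\|\xi_{k+1}\|\le\tfrac12\|\xi_k\|+C_2\le2C_2 . \tag{12}$$

It follows that $|z_{k+1}-z_k|\le CT_k$.

*The continuation step.* Let $q$ be the polynomial with components of degree at most $\alpha_i$ and with jet $p_k$ at $t_k$. Let $P$ be the Hermite polynomial with jets $p_k,p_{k+1}$ at $t_k,t_{k+1}$. The jet of $P-q$ vanishes at $t_k$. By (11) and the bound on $z_{k+1}-z_k$,

$$|(P_i-q_i)^{(j)}(t_{k+1})|\le CT_k^{\alpha_i+1-j}\qquad(0\le j\le\alpha_i).$$

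After rescaling to the unit interval, equivalence of norms on polynomials gives the same bounds throughout $[t_k,t_{k+1}]$. So the jet $\pi$ of $P$ is a segment from $p_k$ to $p_{k+1}$, and $|\pi(t)-p_{k+1}|\le CT_k$.

Apply Definition 1 to $(p_k,u_k)$ and $\pi$, and call the resulting end value $u_{k+1}$. The projection of the connected set to $U$ is connected and contains $u_k=u(t_{k+1})$ and $u_{k+1}$. Each of its points $w$ solves $h(\pi(t),w)=0$ for some $t$. Hence

$$|h(p_{k+1},w)|\le C_3T_k\le2C_3T_{k+1}.$$

With $N=\max(1,2C_3)$, this proves (10) for $k+1$ and closes the induction.

Finally, $t_k\to\infty$ because $L$ is locally bounded. With $N$ now fixed, $|e^{(\alpha)}|\le CT_k$ on $[t_k,t_{k+1}]$. Integration and (12) give $|e_i^{(j)}|\le CT_k^{\alpha_i+1-j}$ there, which is (9). □

### 2.4 Further discussion: the best attainable accuracy

**Assumption 3**: For all $p,p'\in O$ there is a segment from $p$ to $p'$.

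Fix $\bar p\in O$, and call a segment from $\bar p$ to $\bar p$ a *loop*. In any open region containing a loop, the points lying on loops form a set that satisfies Assumption 3. This set is open, since a point of a loop can be displaced by adding small Hermite polynomials on both sides of it.

Let $Q\subset O$ be compact with $\bar p\in Q$, and let $M>0$. A segment has *type* $(Q,M)$ if it starts at $\bar p$, stays in $Q$, and has an $M$-Lipschitz $z$-component. The *class* $\mathcal R(Q,M)$ consists of the references on $[0,\infty)$ whose jet $p(t)=(Jy_r,r)$ has these properties. The plant starts on the reference, so $e=y-y_r$.

For constant $L$, an *$L$-controller* is any rule that assigns to each reference in the class an $L$-Lipschitz input in $U$ keeping $x$ in $X$. It must be causal: references that agree on $[0,t]$ receive inputs that agree on $[0,t]$. For $\beta\in\mathbb R^m$ define

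$$E_\beta(L,\mathcal R)=\inf_{L\text{-controllers}}\ \sup_{y_r\in\mathcal R}\ \limsup_{t\to\infty}\ \max_i L^{\beta_i}|e_i(t)|.$$

Thus $E_0$ is the best worst-case steady error. The vectors $\alpha$, $\alpha+1$ and $2\alpha+2$ are formed componentwise.

**Definition 2**: Equation (3) is *regular* if there is $u_0$ such that, along every segment starting at $\bar p$, it has a continuous solution $u_s(t)\in U$ with $u_s(0)=u_0$, and $|\det\partial v/\partial u|$ on these solutions has a positive lower bound for each type.

This is Assumption 1 of [1], imposed uniformly. By the implicit function theorem, a continuous nonsingular solution is determined by its initial value. Regular therefore implies continuable: take for $S$ the end points of these solutions.

The next lemma converts an asymptotic bound into one that holds along all continuations of one fixed past.

**Lemma 3**: Under Assumption 3, for each type $(Q,M)$ there is a class $\mathcal R$ with the following property. Suppose that an $L$-controller achieves $\limsup|e_i|<\varepsilon_i$ for all $i$ and all references in $\mathcal R$. Then there is a loop such that $|e_i|\le\varepsilon_i$ for all $i$, throughout every segment of type $(Q,M)$ that follows this loop.

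**Proof**: Join each $p\in Q$ to $\bar p$ by a segment. Adding a small Hermite polynomial moves its initial point anywhere in a neighbourhood of $p$ and keeps its end point fixed. By a finite cover, there is $(Q',M')$ such that every segment of type $(Q,M)$ can be completed to a loop of type $(Q',M')$, with duration bounded below. Take $\mathcal R=\mathcal R(Q',M')$. Loops can be repeated forever, so by causality the response to a finite concatenation is well defined.

If the claim fails, then after any such loop we can append a segment on which some $|e_i|$ exceeds $\varepsilon_i$, and complete it to a loop. Repeating this produces a reference in $\mathcal R$ with $\limsup|e_i|\ge\varepsilon_i$ for some $i$, a contradiction. □

When Lemma 3 is used, time is reset to zero at the end of the loop. The input $u(0)$ is then the same for all segments that follow.

Fix a smooth $\psi\ge0$ supported in $(0,1)$, symmetric about $1/2$ and of integral one. For a window $[t,t+\tau]$, put $\langle\phi\rangle=\int_0^1\psi(s)\phi(t+\tau s)\,ds$.

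**Lemma 4**: Let $0<a,\tau\le1$. If $|e_i|\le a\tau^{\alpha_i}$ on the window for all $i$, then

$$|\langle h(p,u)\rangle|\le C_0(a+\tau),$$

where $p$ is the reference jet and $C_0$ depends only on the plant.

**Proof**: The function $e^{(\alpha)}=v(x,u)-r$ is bounded by $2\max|v|$. So the Taylor polynomial of $e_i$ of degree $\alpha_i-1$ is $O(\tau^{\alpha_i})$ on the window. By scaling, $|e_i^{(j)}|\le C\tau^{\alpha_i-j}$ there. Hence $|x-Jy_r|\le C\tau$ and $h(p,u)=e^{(\alpha)}+O(\tau)$. Integrating by parts $\alpha_i$ times gives $|\langle e_i^{(\alpha_i)}\rangle|\le Ca$. □

**Theorem 3**: For the plants of Section 2.3, under Assumption 3, exactly one of the following holds. All inequalities are for sufficiently large $L$, with positive constants independent of $L$.

(a) Equation (3) is regular. On every class, some $L$-controller gives $e\equiv0$.

(b) Equation (3) is continuable but not regular. On every class $E_{\alpha+1}\le C$, and on some class $E_{2\alpha+2}\ge c$.

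(c) Equation (3) is not continuable. On every class $E_\alpha\le C$, and on some class $E_\alpha\ge c$.

The lower bounds persist on all larger classes. In particular, every class can be tracked asymptotically under some finite rate bound if and only if (3) is regular.

**Proof**: *Step 1: upper bounds.* In case (a), apply $u=u_s$. This input is causal by uniqueness. It is uniformly Lipschitz on each class by implicit differentiation, and it gives $y\equiv y_r$. In case (b), use Theorem 2. In case (c), use Theorem 1 with $\Omega$ a compact neighbourhood of $Q$ in $O$.

For the lower bounds, exhaust $O$ by compact sets $Q_k\subset\operatorname{int}Q_{k+1}$ containing $\bar p$. Call a segment of type $(Q_k,k)$ a *$k$-segment*. Once $\tau$ is small in terms of $k$, the future of a $k$-segment after any instant can be replaced by a *ramp*: a piece of duration $\tau$ with constant $\dot r$ and $|\dot r|\le k$. The result is a $(k+1)$-segment. By causality, the replacement does not change the input up to that instant. The constants below depend only on the plant.

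*Step 2: if $\liminf_{L\to\infty}E_\alpha=0$ on every class, then (3) is continuable.*

Put $a=1/k$, $\tau=a/L$ and $\varepsilon_i=a\tau^{\alpha_i}$. The product $\varepsilon_iL^{\alpha_i}$ does not depend on $L$. So Lemma 3 applies to $(k+1)$-segments for arbitrarily large $L$. Fix such an $L$, controller and loop for each $k$.

On a ramp with $\dot r=0$, the function $h(p,u)$ varies by at most $CL\tau=C/k$. Lemma 4 then gives $|h(p,u)|\le C/k$ at every instant of every $k$-segment.

Let $P_k$ be the set of all pairs $(p(t),u(t))$ that occur along $k$-segments. Along a subsequence, the closures of $P_k$ converge in the Hausdorff metric to a compact set. Let $S$ be its intersection with $O\times U$. Then $h=0$ on $S$. By Assumption 3, $S$ has a point over every $p\in O$.

Let $(p,u)\in S$, and let $\pi:[0,T]\to O$ be a segment starting at $p$. Choose $(p_k,u_k)\in P_k$ tending to $(p,u)$. Add to $\pi$ the jet of the polynomial with components of degree at most $\alpha_i$ and initial jet $p_k-p$. The resulting curves $\pi_k$ start at $p_k$ and converge uniformly to $\pi$. Their $z$-components have the same Lipschitz constant as that of $\pi$.

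For large $k$, the $k$-segment that leads to $(p_k,u_k)$, followed by $\pi_k$, is again a $k$-segment. Let $G_k\subset[0,T]\times U$ be the graph of the input along $\pi_k$. A subsequence of these compact connected sets converges to a compact connected set $G$. This set contains $(0,u)$ and meets $\{T\}\times U$. Every $(t,w)\in G$ satisfies $(\pi(t),w)\in S$, because this pair is a limit of points of $P_k$. So $S$ satisfies Definition 1.

*Step 3: if $\liminf_{L\to\infty}E_{2\alpha+2}=0$ on every class, then (3) is regular.*

Put $\tau=\vartheta/L^2$ and $\varepsilon_i=\tau^{\alpha_i+1}$, with a constant $\vartheta\in(0,1]$ chosen below. For each large $k$, Lemma 3 applies to $(k+1)$-segments with some $L=L_k\ge k$, as large as we wish.

Fix an instant $t$ of a $k$-segment. Let $h_0=h(p(t),u(t))$, and let $A=\partial h/\partial u$ at the same point. On a ramp,

$$h(p(t'),u(t'))=h_0+A(u(t')-u(t))-(t'-t)\dot r+O(\tau+L^2\tau^2).$$

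We have $L^2\tau^2\le\tau$. Averaging and using Lemma 4 with $a=\tau$ gives

$$\big|h_0+Aq-\tfrac12\tau\dot r\big|\le C_4\tau\quad\text{for some }q\text{ with }|q|\le L\tau. \tag{13}$$

The vector $q$ depends on the ramp. The constant $C_4$ does not depend on $k$ or $\vartheta$.

Let $\mathbf n$ be a unit vector with $|A^T\mathbf n|=\sigma_{\min}(A)$. Take $\dot r=\pm k\mathbf n$, with the sign opposite to that of $\mathbf n^Th_0$. Then (13) gives $k/2\le C_4+L\sigma_{\min}(A)$. For $k\ge2C_4+2$ it follows that $\|A^{-1}\|\le L$. Taking $\dot r=0$ in (13) now gives

$$|A^{-1}h_0|\le(C_4+1)L\tau=(C_4+1)\vartheta/L .$$

Enlarge the interval factors of $U$ slightly, to a compact set $U^+$ such that $v$ is analytic near $X\times U^+$. Choose $b\in(0,1]$ such that $b$ times the Lipschitz constant of $\partial v/\partial u$ on $X\times U^+$ is at most $1/2$. Set $\vartheta=b/(4C_4+4)$.

On the closed ball of radius $b/L$ about $u(t)$, the map $w\mapsto w-A^{-1}h(p(t),w)$ is a contraction with factor $1/2$. It moves the centre by at most $b/(4L)$. So (3) has exactly one root $u_s^k(t)$ in this ball, and

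$$|u_s^k(t)-u(t)|\le\frac{b}{2L_k},\qquad \sigma_{\min}\Big(\frac{\partial h}{\partial u}\big(p(t),u_s^k(t)\big)\Big)\ge\frac1{2L_k}. \tag{14}$$

As $t'\to t$, every limit point of $u_s^k(t')$ is a root in the same ball. Hence $u_s^k$ is continuous.

The value $u_s^k(0)$ is the same for all $k$-segments. It is an isolated point of the compact semianalytic set $\{w\in U^+:h(\bar p,w)=0\}$, which has finitely many connected components [17]. Along a subsequence of $k$, therefore, $u_s^k(0)$ is a constant $u_0$.

Every segment starting at $\bar p$ is a $k$-segment for all large $k$. Along the subsequence, its solutions $u_s^k$ coincide by uniqueness. Letting $k\to\infty$ in (14) shows that their common values lie in $U$. For a given type, (14) with one sufficiently large $k$ bounds the determinant from below. So (3) is regular.

The contrapositives of Steps 2 and 3 are the lower bounds in (c) and (b). For the last assertion, note that an $L$-controller is also an $L'$-controller for every $L'\ge L$. If it tracks a class asymptotically, then $E_\beta(L',\mathcal R)=0$ for all $\beta$ and all $L'\ge L$. □

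## 3 Aircraft outer-loop trajectory control at zero load

### 3.1 Mathematical model

Let $y$ be the position and $x=(y,\dot y)$. The inputs are the angle of attack $\alpha_A$, the bank angle $\mu$ and the throttle $\eta$. Equations (50)–(52) of [1] can be written as

$$\ddot y=F_t\,\mathbf t+F_n(\mathbf n_1\cos\mu+\mathbf n_2\sin\mu)-g_0\mathbf e_3 . \tag{15}$$

Here $(\mathbf t,\mathbf n_1,\mathbf n_2)$ is the orthonormal flight-path frame and $g_0$ is the gravitational acceleration. The tangential and normal forces per unit mass, $F_t$ and $F_n$, depend on $(x,\alpha_A,\eta)$. All relative degrees equal two.

For $p=(x,z)$, let $b(p)\in\mathbb R^2$ collect the components of $z+g_0\mathbf e_3$ along $\mathbf n_1$ and $\mathbf n_2$. If $b(p)=0$, every root of (3) has $F_n=0$ and hence $\partial v/\partial\mu=0$. The controller of [1] is undefined there.

**Assumption 4**: The input set is $[0,\alpha_{\max}]\times(\mathbb R/2\pi\mathbb Z)\times[0,1]$. The model is analytic near $X\times U$, and $F_n\ge0$ on $X\times U$. The region $O$ satisfies Assumption 3, and $b(\bar p)=0$. The equations

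$$F_t=\mathbf t^T(z+g_0\mathbf e_3),\qquad F_n=|b(p)|$$

have an admissible solution $(\alpha_A(p),\eta(p))$ that is continuous on $O$.

This describes bank-to-turn flight of a symmetric wing below stall, near a closed circuit that includes a push-over to zero load.

### 3.2 Optimal accuracy

**Theorem 4**: Under Assumption 4, on every sufficiently large class and for large $L$,

$$cL^{-3}\le E_0(L,\mathcal R)\le CL^{-3}.$$

If the bank angle is instead confined to a compact interval of length at least $2\pi$, then $cL^{-2}\le E_0(L,\mathcal R)\le CL^{-2}$.

**Proof**: Let $S$ consist of the points $(p;\alpha_A(p),\mu,\eta(p))$ with $|b(p)|(\cos\mu,\sin\mu)=b(p)$. Over a segment these points form a compact set whose fibre at each time is a point or a circle. A compact set that projects onto an interval with connected fibres is connected. So (3) is continuable, and Theorem 2 gives the upper bound.

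For the lower bound, let $Q$ be a compact neighbourhood of $\bar p=(\bar x,\bar z)$, and take the class that Lemma 3 assigns to $(Q,M)$. Put $\tau=1/L$ and suppose that $E_0<\tau^3$. Let $\mu_0$ be the bank angle at the end of the loop, and let $\mathbf n=\mathbf n_1\cos\mu_0+\mathbf n_2\sin\mu_0$, evaluated at $\bar x$. Continue the reference by $r(t)=\bar z-Mt\,\mathbf n$ on $[0,\tau]$.

Since $|\mu(t)-\mu_0|\le1$, we have $\mathbf n^Th(\bar p,u(t))=F_n\cos(\mu(t)-\mu_0)\ge0$. Hence $\mathbf n^Th(p(t),u(t))\ge Mt-C\tau$, with $C$ independent of $M$. Lemma 4 gives $M/2-C\le2C_0$, which is false for large $M$.

Now let $\mu$ range over an interval. The attainable set $v(x,U)$ is unchanged. Near $\bar p$ there is a short segment with $b=\epsilon(\cos\varphi(t),\sin\varphi(t))$, where $\epsilon>0$ is small and $\varphi$ increases by more than the length of the interval. It is obtained by integrating the corresponding acceleration for a short time.

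On the solution set over this segment, $\mu-\varphi(t)\in2\pi\mathbb Z$. This difference is constant on connected subsets, so no connected subset reaches both ends. Case (c) of Theorem 3 applies. □

## 4 Examples

The plants in this section have the form $y^{(\alpha)}=v(u)$ with a common relative degree $\alpha$. The set $X$ is the closed unit ball and $\bar p=0$. The region $O$ consists of the jets lying on loops inside the open unit ball.

**Example 1**: Let $v(u)=(u^3-3u)/4$ and $U=[-3,3]$. Every $z\in(-1,1)$ has a nonsingular root, but (3) is not continuable.

A fast sinusoid with a smooth cutoff gives a segment in $O$ on which $r$ increases from $-3/4$ to $3/4$. The only initial root lies below $-1$. While $r\le0$, the solution set avoids $u=-1$, since $v(-1)=1/2$. So a set $S$ as in Definition 1 would contain a root below $-1$ at the instant when $r=0$. Afterwards the solution set avoids $u=1$, since $v(1)=-1/2$. The only final root lies above $1$, so it cannot be reached.

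Hence $E_0$ has exact order $L^{-\alpha}$ on large classes.

**Example 2**: Identify $\mathbb R^2$ with $\mathbb C$. Let $v(u)=u^k$ with $k\ge2$, and $U=[-2,2]^2$. On large classes and for large $L$,

$$cL^{-(\alpha+1)k/(k-1)}\le E_0\le CL^{-(\alpha+1)k/(k-1)}. \tag{16}$$

A continuous complex function on an interval has a continuous $k$-th root with any admissible initial value. So (3) is continuable. A straight path of length at most $2\delta$ lifts to a path of length at most

$$\int_{-\delta}^{\delta}k^{-1}|s|^{1/k-1}ds=2\delta^{1/k}.$$

Two points of a component of $U(p,\delta)$ are joined by one such lift if $|z|>\delta$, and by two lifts through the origin otherwise. Theorem 2 with $\nu=1/k$ gives the upper bound.

For the lower bound, put $\tau=L^{-k/(k-1)}$, so that $L\tau=\tau^{1/k}$. Suppose that $E_0<\tau^{\alpha+1}$, and apply Lemma 3 as in Theorem 4. For the continuation $r\equiv0$, Lemma 4 gives $|\langle u^k\rangle|\le2C_0\tau$. If $|u(0)|\ge4k\tau^{1/k}$, then $|u^k-u(0)^k|\le|u(0)|^k/2$ on the window, and so $|u(0)|^k\le4C_0\tau$. In every case $|u(0)|\le C\tau^{1/k}$.

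It follows that $|u|^k\le C\tau$ on the window, whatever the continuation. For $r=Mt$, Lemma 4 gives $M/2-C\le2C_0$, which is false for large $M$. This proves (16).

These plants belong to case (b). The exponent in (16) equals $2\alpha+2$ for $k=2$, and it tends to $\alpha+1$ as $k\to\infty$. Neither exponent in Theorem 3(b) can therefore be improved.

## 5 Conclusion

On a compact operating set, a convex hull condition suffices for asymptotic tracking if the input rate may grow. Neither a nonsingular Jacobian nor a good initial input is needed. For square, analytic, fully linearizable plants under Assumption 3, this growth can be avoided exactly when the control equation is regular. Otherwise, continuability decides whether the best error has order $L^{-\alpha}$ or lies between the orders $L^{-2\alpha-2}$ and $L^{-\alpha-1}$.

The lower bounds are worst-case statements for causal controllers and references with Lipschitz $r$. The exact order within case (b) is determined here only for the aircraft model and Example 2. A general formula for it, and a classification for plants with internal dynamics, remain open.
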